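# Label changes for nearest neighbor classification without discrimination: sharp large-sample bounds in high dimension or with many neighbors

Claude

*Autonomous unpublished manuscript*

**Abstract** The Massaging method of Kamiran and Calders removes the discrimination from a dataset with the fewest label changes that preserve the class distribution. We ask how many changes are needed to remove it from the *k-nearest neighbor classifier* trained on the dataset. We assume independent training objects whose attributes have an almost everywhere continuous density, and we let the sample size tend to infinity. Our main theorem says that, for fixed $k$ and up to an error that vanishes as the dimension grows, every relabeling acts on the classifier like independent random label changes, however it was chosen. This gives lower bounds against all relabeling methods, matched by random relabelings that use knowledge of the distribution. When the attributes determine both class and group, and enough labels are available to change, Massaging can be improved by exactly a factor $\rho_k$, where $\rho_1=1$, $\rho_3=9/8$ and $\rho_k\to2$. When the attributes determine the group, $\rho_k-1$ is also the largest discrimination that discrimination-free labels can produce. If $k$ grows sublinearly with the sample size, then in every dimension the least fraction of labels to change is half the accuracy that non-discrimination costs.

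**Keywords** Classification · Preprocessing · Discrimination-aware data mining · Nearest neighbors

## 1 Introduction

Changing the training labels is one of the oldest ways to keep a classifier from discriminating. It is also intrusive, since every change overwrites a recorded decision. In this paper we determine how few changes can suffice.

Kamiran and Calders [11] consider a deprived group $b$ and a favored group $w$. They measure discrimination as the positive rate in $w$ minus the positive rate in $b$. Their *Massaging* method uses a ranker to promote $M$ objects of $b$ and demote $M$ objects of $w$, where $M$ is just large enough to make the dataset discrimination-free. In their experiments with $k$-nearest neighbor classifiers ($k$-NN), the remaining discrimination grows with $k$. They conclude that preprocessing works better with unstable learners.

A bound on what other relabelings could achieve must deal with their freedom. A method may inspect the geometry of the sample, run the learner, and select the most influential objects. Our main result, Theorem 1, shows that this freedom has no value in high dimension. The proof reflects a test point in the bisector of two of its neighbors, and so shows that the order of the neighbors is almost uniformly random even when the sample is fixed.

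All results concern large independent samples with an almost everywhere continuous density. Items 1–3 below hold for fixed $k$, up to errors that vanish as the dimension grows.

1. **Perfect labels.** Suppose that the attributes determine class and group, that the positive rate must be kept, and that there are enough candidates for relabeling. Then the least number of changes is $2M/\rho_k$, for an explicit constant $1\le\rho_k<2$ (Theorem 3).
2. **Noisy labels.** Under two regularity conditions on the class probability, removing a small discrimination $\delta_k$ from $k$-NN takes a fraction of order $\delta_k/\sqrt k+\delta_k^2$ of the labels (Theorem 4). With the best relabeling, stable classifiers are therefore the *cheaper* ones to correct.
3. **Discrimination-free labels.** We find the exact worst-case discrimination of $k$-NN trained on such labels, both when the attributes determine the group and when the groups are arbitrary but equally large (Theorem 6).
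4. **Many neighbors.** If $k\to\infty$ and $k/n\to0$, then in every dimension the least fraction of changes is half the accuracy loss of the best non-discriminating classifier (Theorem 5).

Section 2 gives a motivating scenario and Sect. 3 states the problem. The main theorem is proved in Sect. 4. The cheapest relabelings are derived in Sect. 5 and compared with Massaging in Sect. 6.

## 2 Motivation

**Scenario: correcting hiring records.** *Two groups are equally large, and the attributes reveal the group. The probability of a positive label is uniform on $[0.2,1]$ in the favored group and uniform on $[0,0.8]$ in the deprived group. The records therefore have discrimination 20%. A nearest neighbor classifier with many neighbors has discrimination 25%.*

Suppose that Massaging uses the true class probability as its ranker. It changes 10% of the labels, and the dataset becomes discrimination-free. The classifier still has discrimination 25%, because every promotion occurs where it already predicts the positive class, and every demotion where it already predicts the negative class.

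Changing just over 0.625% of the labels removes all the discrimination of the classifier, and no smaller fraction does. These numbers are verified in Sect. 6.2.

## 3 Problem statement: relabeling for a nearest neighbor classifier

### 3.1 Data and discrimination

An object is a triple $(X,S,Y)$ with attributes $X\in\mathbb R^d$, group $S\in\{b,w\}$ and class $Y\in\{0,1\}$. The desirable class is 1. The groups have probabilities $\pi_b,\pi_w>0$, and $\pi:=\min(\pi_b,\pi_w)$. The law of $X$ is $\mu$.

Let $\sigma:=1/\pi_w$ if $S=w$ and $\sigma:=-1/\pi_b$ if $S=b$. Put
$$\eta(x):=E[Y\mid X=x],\qquad a(x):=E[\sigma\mid X=x].$$
Then $|a|\le1/\pi$ and $\int a\,d\mu=0$. All functions below are measurable.

**Definition 1** (Error, discrimination and rate): For a classifier that predicts 1 at $x$ with probability $h(x)$,
$$err(h):=\int\big(\eta+(1-2\eta)h\big)\,d\mu,\qquad disc(h):=\int ah\,d\mu,\qquad rate(h):=\int h\,d\mu .$$

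Thus $disc(h)=E[h(X)\mid S=w]-E[h(X)\mid S=b]$. As in [11], classifiers are evaluated on unaltered data and do not receive $S$ at prediction time.

### 3.2 Relabelings and profiles

**Definition 2** (Relabeling): A relabeling of a training set $(X_i,S_i,Y_i)_{i\le n}$ is any vector $y\in\{0,1\}^n$. Its cost $c(y)$ is the fraction of indices with $y_i\ne Y_i$. Its discrimination $disc(y)$ is the average of $y_i$ over group $w$ minus the average over group $b$. For odd $k$, the classifier $C_y$ predicts the majority of the labels $y_i$ among the $k$ nearest neighbors in Euclidean distance.

**Definition 3** (Profile): A profile is a function $t:\mathbb R^d\to[0,1]$, and $cost(t):=\int|t-\eta|\,d\mu$.

A profile describes the class probability after independent random label changes. The response of $k$-NN to such labels is given by
$$\varphi_k(v):=P\big(\mathrm{Bin}(k,v)>k/2\big).$$
We have $\varphi_k(1-v)=1-\varphi_k(v)$ and, for $k=2j+1$,
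$$0\le\varphi_k'(v)=k\binom{2j}{j}\big(v(1-v)\big)^j\le\sqrt k .$$
In particular, $\varphi_k$ is convex on $[0,1/2]$, so $\varphi_k(v)\le v$ there. Define
$$\rho_k:=\max_{0<v\le1}\frac{\varphi_k(v)}{v},\qquad \kappa_k:=\max_{0<v\le1}\frac{\varphi_k(v)-1/2}{v}.$$
The maxima are attained at points of $[1/2,1]$, which we call $t_k$ and $s_k$, respectively. Markov's inequality gives $\rho_k<2$. The law of large numbers gives $\rho_k\to2$ and $\kappa_k\to1$.

**Table 1** The two constants, rounded

| $k$ | 1 | 3 | 5 | 7 | limit |
|---|---|---|---|---|---|
| $\rho_k$ | 1 | 1.125 | 1.198 | 1.249 | 2 |
| $\kappa_k$ | 0.5 | 0.524 | 0.557 | 0.583 | 1 |

### 3.3 Assumptions and limits

We make two assumptions throughout.

**A1** The training objects are independent copies of $(X,S,Y)$.

**A2** The law $\mu$ has a density $f$ that is continuous at $\mu$-almost every point.

Ties in distance then have probability zero, and we ignore them.

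**Definition 4** (Negligible term): A random variable $\xi_n\ge0$, determined by the training set, is *negligible* if $\limsup_{n\to\infty}E\xi_n\le\varepsilon(d)$, where $\varepsilon(d)\to0$ as $d\to\infty$. The function $\varepsilon$ may depend on $k$, on $\pi$ and on constants named in the statement, but not otherwise on the distribution. We write $\lesssim$, $\gtrsim$ and $\approx$ for relations that hold **simultaneously for all $2^n$ relabelings**, up to one negligible additive term.

A bound of this kind covers every ranker, and even methods that know the distribution.

## 4 Theoretical analysis of arbitrary relabelings

**Theorem 1** *Fix an odd $k$. To every relabeling $y$ one can assign a profile $t_y$ such that $cost(t_y)\lesssim c(y)$ and, for each fixed function $g$ with $|g|\le1$,*
$$\int g\,C_y\,d\mu\;\approx\;\int g\,\varphi_k(t_y)\,d\mu .$$
*In particular, $C_y$ and $\varphi_k(t_y)$ have the same error, discrimination and rate, up to negligible terms.*

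The profile will be the average of $y$ over $K$ neighbors, with $K$ much larger than $k$. Let $N_K(x)$ be the index set of the $K$ nearest neighbors of $x$. For $z\in\mathbb R^n$, write
$$\bar z(x):=\frac1K\sum_{i\in N_K(x)}z_i .$$

We use two standard facts, valid when $K/n\to0$ [5, Lemmas 5.1 and 5.4]. The distance from a test point to its $K$th neighbor tends to zero in probability. Also, for every bounded $g$,
$$E\int\frac1K\sum_{i\in N_K(x)}|g(X_i)-g(x)|\,d\mu(x)\longrightarrow0. \tag{1}$$

### 4.1 All objects have nearly the same influence

Define the *load* of object $i$ by $\ell_i:=\frac nK\,\mu\{x: i\in N_K(x)\}$, and let $W:=\frac1n\sum_i|\ell_i-1|$.

**Lemma 1** *In every dimension, if $K/n\to0$, then $EW\le K^{-1/2}+o(1)$ as $n\to\infty$.*

*Proof* The loads sum to $n$, so $E\ell_1=1$ and $EW=2E(1-\ell_1)_+$. Condition on $X_1=z$, where $f$ is continuous and positive at $z$. Let $A$ be a ball around $z$ of mass $K/n$, and draw $x$ from $\mu$ conditioned on $A$. Then
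$$E\big[(1-\ell_1)_+\mid X_1=z\big]\le P\big(1\notin N_K(x)\mid X_1=z\big).$$

The ball with center $z$ and radius $|x-z|$ has mass $VK/n$, where $V$ is uniform on $[0,1]$. The ball with center $x$ and the same radius has the same volume. Fix $\gamma>0$. Since $A$ shrinks to $z$, for large $n$ the second ball has mass at most $(1+\gamma)VK/n$, whatever $x\in A$ is.

The event $1\notin N_K(x)$ requires $K$ of the other objects to fall in that ball. Let $U$ be $n/K$ times the $K$th smallest of $n-1$ independent uniform variables on $[0,1]$. It has mean 1 and variance at most $1/K$. The probability of the event is at most
$$P\big(U\le(1+\gamma)V\big)=E\Big(1-\frac U{1+\gamma}\Big)_+\le\gamma+\tfrac12E|U-1|\le\gamma+\frac1{2\sqrt K}.$$
As $\gamma$ is arbitrary, bounded convergence in $z$ completes the proof. □

For every vector $z$ we have $\int\bar z\,d\mu=\frac1n\sum_i\ell_iz_i$. Hence
$$\Big|\int\bar z\,d\mu-\frac1n\sum_iz_i\Big|\le W\max_i|z_i|. \tag{2}$$
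Given the attributes, the pairs $(Y_i,\sigma_i)$ are independent. A variance bound together with (1) therefore gives
$$E\int|\bar Y-\eta|\,d\mu\le\frac1{\sqrt K}+o(1),\qquad E\int|\bar\sigma-a|\,d\mu\le\frac1{\pi\sqrt K}+o(1). \tag{3}$$
Apply (2) to $z_i=|y_i-Y_i|$ and use the triangle inequality. With $\xi_n:=W+\int|\bar Y-\eta|\,d\mu$, we obtain
$$cost(\bar y)\le c(y)+\xi_n\ \text{ for all }y,\qquad E\xi_n\le\frac2{\sqrt K}+o(1). \tag{4}$$

### 4.2 The order of the neighbors is nearly random

Fix $K$ and the training set. For a list $I$ of $K$ distinct indices, let $V_I$ be the set of points whose $K$ nearest neighbors, in order, form $I$. Put $\nu(I):=\mu(V_I)$. For a permutation $\tau$ of the $K$ positions, let $\tau I$ be the permuted list and $\nu^\tau(I):=\nu(\tau I)$.

**Lemma 2** *There are numbers $\theta(K,d)$, independent of the distribution and tending to zero as $d\to\infty$ for each fixed $K$, such that every transposition $\tau$ satisfies*
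$$\limsup_{n\to\infty}E\|\nu-\nu^\tau\|_1\le\theta(K,d).$$

*Proof* Let $\tau$ exchange positions $u<v$. For $x\in V_I$, let $x^*$ be the reflection of $x$ in the perpendicular bisector of $X_{I_u}$ and $X_{I_v}$. This exchanges the distances to these two objects. Call $x$ *good* if $x^*\in V_{\tau I}$.

On each $V_I$, the map $x\mapsto x^*$ is a single isometry. Hence $\nu(\tau I)$ is at least the integral of $f(x^*)$ over the good points of $V_I$. Summing the positive parts of $\nu(I)-\nu(\tau I)$ gives
$$\tfrac12\|\nu-\nu^\tau\|_1\le\mu\{x\text{ is not good}\}+\int\Big(1-\frac{f(x^*)}{f(x)}\Big)_+d\mu(x).$$
The distance $|x^*-x|$ is at most twice the distance from $x$ to its $K$th neighbor. By A2 and bounded convergence, the expectation of the last integral tends to zero.

It remains to bound the probability that $x$ is not good. Fix a point $x$ at which $f$ is continuous and positive, and fix $L>K$. Move $x$ to the origin and rescale. As $n\to\infty$, its $L$ nearest neighbors converge in distribution to the $L$ nearest points of a homogeneous Poisson process. These can be written as
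$$p_j=r_j\Theta_j,\qquad r_j=\Gamma_j^{1/d}.$$
Here $\Gamma_1<\Gamma_2<\cdots$ are the partial sums of independent standard exponential variables, and the $\Theta_j$ are independent uniform unit vectors. The reflected origin is
$$q=\frac{r_v^2-r_u^2}{|p_v-p_u|^2}\,(p_v-p_u).$$

Two conditions on the $L$ nearest points ensure that the origin is good:

(i) the distances $|p_j-q|$, $j\le L$, are strictly ordered in the same way as the numbers $r_{\tau(j)}$;

(ii) $r_L-|q|>\max_{j\le K}|p_j-q|$.

Indeed, (ii) keeps all further points out of the $K$ nearest neighbors of $q$. Both conditions are open and invariant under scaling. So the upper limit of the probability that $x$ is not good is at most the probability that (i) or (ii) fails for the Poisson points. This probability does not depend on $x$ or $f$. Let $\theta(K,d)$ be twice its infimum over $L$, maximized over $\tau$. Integrating over $x$ proves the stated inequality.

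Now let $d\to\infty$ with $L$ fixed. We have $d(r_j-1)\to\ln\Gamma_j$. The inner products of distinct $\Theta_j$ have mean zero and variance $1/d$. Thus $|p_v-p_u|\to\sqrt2$ and
$$d\,|q|\to\sqrt2\,\ln(\Gamma_v/\Gamma_u)$$
in probability. For $j\ne u,v$,
$$|p_j-q|^2-r_j^2=-2\langle p_j,q\rangle+|q|^2=O_P(d^{-3/2}),$$
whereas $|p_u-q|=r_v$ and $|p_v-q|=r_u$. Consequently
$$d\big(|p_j-q|-1\big)\to\ln\Gamma_{\tau(j)}\qquad\text{for all }j\le L.$$
So (i) holds with probability tending to one. The upper limit of the probability that (ii) fails is at most
$$P\big(\ln\Gamma_L\le\ln\Gamma_K+\sqrt2\ln(\Gamma_v/\Gamma_u)\big),$$
which tends to zero as $L\to\infty$. Hence $\theta(K,d)\to0$. □

### 4.3 Proof of Theorem 1

Choose $K=K(d)\ge k$ tending to infinity so slowly that $K^2\theta(K,d)\to0$, and put $t_y:=\bar y$. The claim about the cost is (4).

Let $T:=\sum_\tau\|\nu-\nu^\tau\|_1$, where the sum is over all transpositions. By Lemma 2, $T$ is negligible. It does not depend on the labels.

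Let $\bar g$ be the local average of the values $g(X_i)$. By (1), we may replace $g$ by $\bar g$ in $\int g\,(C_y-\varphi_k(\bar y))\,d\mu$, with an error bound that is independent of $y$ and tends to zero in mean. The new integrand is constant on each $V_I$. Its value is
$$\Psi(I)=g_I\big(\mathrm{maj}(y_{I_1},\dots,y_{I_k})-\varphi_k(y_I)\big)\in[-1,1],$$
where $g_I$ and $y_I$ are the averages over $I$. These averages do not depend on the order of $I$.

Define a random permutation $\omega$ by exchanging, for $j=1,\dots,k$ in turn, position $j$ with a uniform position in $\{j,\dots,K\}$. It is a product of at most $k$ transpositions, so $\|\nu-\nu^\omega\|_1\le kT$, and likewise for its inverse.

The first $k$ entries of $\omega I$ are a uniform sample from $I$ without replacement. A sample with replacement has a positive majority with probability exactly $\varphi_k(y_I)$. It contains a repetition with probability at most $k^2/K$. Thus $|E_\omega\Psi(\omega I)|\le k^2/K$ for every $I$, and
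$$\Big|\sum_I\nu(I)\Psi(I)\Big|\le kT+\frac{k^2}K .$$
The right side is negligible and is the same for all $y$. □

### 4.4 Conclusion

In high dimension, a search over relabelings reduces to a search over profiles. Some condition on the dimension is needed. On a line, the three nearest neighbors are consecutive objects. Promoting two of every three objects in a negative interval makes 3-NN positive throughout it, apart from its ends. The mass of changed predictions is then $3/2$ times the cost. A profile achieves at most $\rho_3=9/8$ times the cost.

## 5 Solutions: the cheapest relabelings

### 5.1 Random relabeling

---

**Algorithm 1:** *Relabel to a profile*

**Input:** Training set, profile $t$, fixed estimate $R:\mathbb R^d\to[0,1]$ of $\eta$
**Output:** Relabeling $y$

Independently for each object $i$, with $t$ and $R$ evaluated at $X_i$:

1. If $t>R$ and $Y_i=0$, change the label with probability $(t-R)/(1-R)$.
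2. If $t<R$ and $Y_i=1$, change the label with probability $(R-t)/R$.
3. In all other cases, keep the label.

---

**Theorem 2** *Fix an odd $k$ and any dimension. There is a profile $t'$ with $|t'-t|\le|R-\eta|$ such that the output of Algorithm 1 satisfies, for every bounded $g$,*
$$c(y)\to cost(t'),\qquad\int g\,C_y\,d\mu\to\int g\,\varphi_k(t')\,d\mu$$
*in probability. In particular, $t'=t$ when $R=\eta$.*

*Proof* Let $t'(x)$ be the probability that the new label is 1, given $X=x$. Then $t'-t$ equals $\eta-R$ multiplied by $(1-t)/(1-R)$, by $t/R$, or by 1, according as $t>R$, $t<R$ or $t=R$. Each factor lies in $[0,1]$. At a given $x$ the changes go in one direction only, so a change has probability $|t'-\eta|$. The law of large numbers gives the first limit.

Condition on the attributes of the training objects. By coupling the labels, the mean of $C_y(x)$ differs from $\varphi_k(t'(x))$ by at most $\sum_{i\in N_k(x)}|t'(X_i)-t'(x)|$. By (1), the integral of this bound tends to zero in mean. The conditional variance of $\int gC_y\,d\mu$ is at most $\sup g^2$ times the probability that two independent test points share a neighbor. This tends to zero, because the two points are distinct and their neighborhoods shrink. □

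**Corollary 1** *Let $B_k$ be the least cost of a profile $t$ with $disc(\varphi_k(t))=0$. Then*
$$B_k=\sup_{\lambda\in\mathbb R}Q(\lambda),\qquad Q(\lambda):=\int\min_{0\le v\le1}\big(|v-\eta(x)|+\lambda a(x)\varphi_k(v)\big)\,d\mu(x).$$
*With an optimal profile and $R=\eta$, Algorithm 1 reaches limiting discrimination zero at limiting cost $B_k$. Conversely, for each fixed $\lambda$, we have $c(y)+\lambda\,disc(C_y)\gtrsim Q(\lambda)$.*

*Proof* The integral of a bounded, measurable, compact-valued correspondence against an atomless probability measure is compact and convex [2]. Hence the pairs $(cost(t),disc(\varphi_k(t)))$ form a compact convex set. Constant profiles have discrimination zero, so the minimum exists. The minimax theorem, followed by pointwise minimization, gives the formula. The other claims follow from Theorems 2 and 1. □

### 5.2 Perfect labels

Let $\delta:=disc(\eta)>0$ be the discrimination in the data, and put $m:=\pi_b\pi_w\delta$. In the limit, Massaging changes a fraction $2m$ of the labels. By [11, Theorem 1], $2m$ is also the least error at which a perfect classifier can be made non-discriminating without changing its rate.

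**Theorem 3** *Fix an odd $k$, and suppose that $Y$ and $S$ are functions of $X$. Then*
$$\rho_k\,c(y)\;\gtrsim\;err(C_y)\;\ge\;2\pi_b\pi_w\big(\delta-disc(C_y)\big)-|rate(C_y)-rate(\eta)| .$$
*If $P(S=b,Y=0)$ and $P(S=w,Y=1)$ are at least $2m$, then some relabeling has, in the limit, cost $2m/\rho_k$, error $2m$, discrimination zero and unchanged rate.*

*Proof* Since $\eta\in\{0,1\}$, the symmetry of $\varphi_k$ gives $|\varphi_k(t)-\eta|\le\rho_k|t-\eta|$. So $err(\varphi_k(t))\le\rho_k\,cost(t)$, and Theorem 1 gives the first inequality.

For the second, let $x_b$ be the integral of $C_y-\eta$ over the region of group $b$. Let $x_w$ be the integral of $\eta-C_y$ over the region of group $w$. The error is at least $x_b+x_w$, and the change in rate is $x_b-x_w$. The inequality follows from
$$2\pi_b\pi_w\big(\delta-disc(C_y)\big)=(x_b+x_w)+(\pi_w-\pi_b)(x_b-x_w).$$

For the last claim, choose a region of negative objects in $b$ and a region of positive objects in $w$, each of mass $m/\varphi_k(t_k)\le2m$. Put $t=t_k$ on the first, $t=1-t_k$ on the second, and $t=\eta$ elsewhere. The classifier $\varphi_k(t)$ has $x_b=x_w=m$ and error $2m$. The cost is $2mt_k/\varphi_k(t_k)=2m/\rho_k$. Apply Theorem 2. □

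In this setting the optimal trade-off of [11] can thus be reached with 89% of the changes of Massaging for $k=3$, with 80% for $k=7$, and with close to 50% for large $k$. In high dimension no method needs fewer.

### 5.3 Noisy labels

Let $\delta_k:=disc(\varphi_k(\eta))$ be the limiting discrimination of $k$-NN without relabeling.

**Theorem 4** *Fix an odd $k$, and suppose that $\delta_k>0$.*

*(a) If $\eta(X)$ has a density bounded by $D$, then*
$$\pi\,|disc(C_y)-\delta_k|\;\lesssim\;\min\Big(\sqrt k\,c(y),\ \sqrt{8D\,c(y)}\Big),\qquad B_k\ge\max\Big(\frac{\pi\delta_k}{\sqrt k},\ \frac{\pi^2\delta_k^2}{8D}\Big).$$

*(b) Suppose that there are $\alpha,\beta,u_0>0$ such that $\mu\{a\le-\alpha,\ \tfrac12-u\le\eta\le\tfrac12\}\ge\beta u$ for $0<u\le u_0$. If $\delta_k\le\alpha\beta u_0/3$, then*
$$B_k\le\frac{3\delta_k}{\alpha\sqrt k}+\frac{9\delta_k^2}{\alpha^2\beta}.$$

*Proof* (a) Let $t$ be a profile of cost $c$, and put $J:=\int|\varphi_k(t)-\varphi_k(\eta)|\,d\mu$. Then $\pi|disc(\varphi_k(t))-\delta_k|\le J$. The derivative bound gives $J\le\sqrt k\,c$.

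Extend $\varphi_k$ by 0 to the left of $[0,1]$ and by 1 to the right. For $u>0$,
$$|\varphi_k(t)-\varphi_k(\eta)|\le\mathbf 1\{|t-\eta|>u\}+\varphi_k(\eta+u)-\varphi_k(\eta-u).$$
The function $v\mapsto\varphi_k(v+u)-\varphi_k(v-u)$ has integral $2u$ over $\mathbb R$. Thus $J\le c/u+2Du$, and the best $u$ gives $J\le\sqrt{8Dc}$. This proves the bound on $B_k$. Theorem 1 transfers the two estimates to relabelings.

(b) Put $u:=3\delta_k/(\alpha\beta)$ and $t^\circ:=\min(1,\tfrac12+k^{-1/2})$. Hoeffding's inequality gives $\varphi_k(t^\circ)\ge1-e^{-2}>5/6$. The set in the hypothesis has mass at least $3\delta_k/\alpha$. On this set, replacing $\eta$ by $t^\circ$ lowers the discrimination by at least $\alpha/3$ per unit of mass, and costs at most $u+k^{-1/2}$ per unit of mass. Since $\mu$ is atomless, some subset of mass at most $3\delta_k/\alpha$ brings the discrimination exactly to zero. □

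Under both hypotheses, $B_k$ is of order $\delta_k/\sqrt k+\delta_k^2$, with constants independent of $k$. The saving from stability is less than a factor of two for perfect labels, but here it can be arbitrarily large.

### 5.4 Many neighbors

Let $e^*$ be the least error of any classifier $F:\mathbb R^d\to\{0,1\}$. Let $e_0$ be the least error subject to $disc(F)=0$. By Lyapunov's theorem, the pairs $(err(F),disc(F))$ form a compact set. So $e_0$ is attained, and classifiers whose discrimination tends to zero have lower limiting error at least $e_0$.

A learner is *universally consistent* if its error tends in probability to the least possible error under every distribution. The $k$-NN rule has this property when $k\to\infty$ and $k/n\to0$ [5, Theorem 6.4].

**Theorem 5** *Let the dimension be arbitrary, and let $k\to\infty$ through odd values with $k/n\to0$.*

*(a) There are random variables $\xi_n\ge0$ with $E\xi_n\to0$ such that all relabelings satisfy*
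$$c(y)\ge\tfrac12\big(err(C_y)-e^*\big)-\xi_n .$$

*(b) For every classifier $F$ and $0<\gamma<1/2$, there is a random relabeling of limiting cost at most $\tfrac12(err(F)-e^*)+\gamma$ with the following property. The output $C$ of any universally consistent learner trained on it satisfies $\mu\{C\ne F\}\to0$ in probability.*

*Hence the infimum of the limiting costs at which $disc(C_y)\to0$ in probability is $(e_0-e^*)/2$.*

*Proof* (a) Use (4) with $K=k$, so that $C_y=\mathbf 1\{\bar y>1/2\}$. Wherever $C_y$ differs from $\mathbf 1\{\eta>1/2\}$, we have $|\eta-1/2|\le|\bar y-\eta|$. The excess error is twice the integral of $|\eta-1/2|$ over that set. Thus $err(C_y)-e^*\le2\,cost(\bar y)\le2c(y)+2\xi_n$.

(b) Put $t:=\max(\eta,\tfrac12+\gamma)$ where $F=1$, and $t:=\min(\eta,\tfrac12-\gamma)$ where $F=0$. Its cost is at most $\tfrac12(err(F)-e^*)+\gamma$. Algorithm 1 with $R=\eta$ produces an independent sample with class probability $t$. For this distribution $F$ is optimal, and the excess error of $C$ is at least $2\gamma\,\mu\{C\ne F\}$. Consistency proves the claim.

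The last statement follows from (a), and from (b) with $F$ attaining $e_0$. □

## 6 Comparison with Massaging

### 6.1 What discrimination-free labels guarantee

Massaging ensures $disc(y)=0$ up to rounding. We now determine what this implies for the classifier.

**Theorem 6** *Fix an odd $k$.*

*(a) If $S$ is a function of $X$, then $|disc(C_y)-\rho_k\,disc(y)|\lesssim\rho_k-1$.*

*(b) If $\pi_b=\pi_w$, then $|disc(C_y)-\kappa_k\,disc(y)|\lesssim\kappa_k$, whether or not $X$ determines $S$.*

*(c) Both constants are sharp. In every dimension there are distributions satisfying the respective hypotheses on which Massaging, with any ranker, gives discrimination $\rho_k-1$, respectively $\kappa_k$, up to a negligible term.*

*Proof* Take $K=K(d)$ and $t=\bar y$ as in Sect. 4.3. By (2) and the convergence of the group frequencies,
$$\int\overline{\sigma y}\,d\mu\approx\frac1n\sum_i\sigma_iy_i\approx disc(y). \tag{5}$$

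(a) Here $\sigma_i=a(X_i)$, so (1) and (5) give $disc(t)\approx disc(y)$. By the definition of $\rho_k$ and the symmetry of $\varphi_k$,
$$1-\rho_k\le\varphi_k(t)-\rho_kt\le0 .$$
The two group averages of this function therefore differ by at most $\rho_k-1$. Apply Theorem 1.

(b) Write $\kappa=\kappa_k$ and $z=\varphi_k(t(x))-\tfrac12$. If $t=t(x)\ge1/2$, then $0\le z\le\kappa t$, and
$$\frac1K\sum_{i\in N_K(x)}\big|z-\kappa(y_i-\tfrac12)\big|=t\,\big|z-\tfrac\kappa2\big|+(1-t)\big(z+\tfrac\kappa2\big)=\frac\kappa2+\max\big(z(1-2t),\,z-\kappa t\big)\le\frac\kappa2 .$$
By symmetry, the same bound holds if $t<1/2$. Since $|\sigma_i|=2$, at every $x$ we get
$$\Big|\bar\sigma\,\big(\varphi_k(t)-\tfrac12\big)-\kappa\,\overline{\sigma y}+\tfrac\kappa2\,\bar\sigma\Big|\le\kappa .$$
Integrate over $x$. By (3) we may replace $\bar\sigma$ by $a$, whose integral is zero. Equation (5) and Theorem 1 give the claim.

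(c) In both examples the groups are equally large, and each region is a separate cube with constant density.

For (a), let $\eta=t_k$ on a fraction $1/(2t_k)$ of group $w$ and $\eta=0$ on the rest. Let $\eta=1-t_k$ on the same fraction of group $b$ and $\eta=1$ on the rest. Then
$$\delta_k=\frac{\rho_k}2-\Big(1-\frac{\rho_k}2\Big)=\rho_k-1 .$$

For (b), use three regions. The first has mass $1/(4s_k)$, contains only group $w$, and has $\eta=s_k$. The second has the same mass, contains only group $b$, and has $\eta=1-s_k$. In the third, $(S,Y)$ is $(b,1)$ or $(w,0)$ with equal probability at every point. Then
$$\delta_k=\frac{\varphi_k(s_k)-1/2}{s_k}=\kappa_k .$$

In both examples each group has positive rate $1/2$, so Massaging changes a vanishing fraction of the labels. Theorem 1 and the bound $\varphi_k'\le\sqrt k$ show that $disc(C_y)$ differs from $\delta_k$ by a negligible term. □

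In high dimension, when the attributes reveal the group, 1-NN therefore inherits non-discrimination from every discrimination-free relabeling. No larger odd $k$ has this property. When the attributes need not reveal the group, even 1-NN can have discrimination 50%.

### 6.2 The motivating scenario

**Example 1** Let the groups be equally large and determined by $X$. Let $\eta(X)$ be uniform on $[\delta,1]$ in $w$ and uniform on $[0,1-\delta]$ in $b$, with $0<\delta<1/4$.

Consider the population version of Massaging with ranker $\eta$. It must demote a fraction $\delta/2$ of group $w$. Since
$$\frac1{1-\delta}\int_\delta^{\sqrt\delta}v\,dv=\frac\delta2,$$
it demotes all positive objects of $w$ with $\eta<\sqrt\delta$. By symmetry, it promotes all negative objects of $b$ with $\eta>1-\sqrt\delta$. The resulting profile $t$ has cost $\delta/2$, and
$$disc(\varphi_k(t))=\frac1{1-\delta}\Big(\delta-2\int_0^{\sqrt\delta}\varphi_k(v)\,dv\Big).$$
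For $\delta=0.2$ this is 0, 7.6% and 13.8% at $k=1,3,7$, which is the direction observed in [11, Sect. 6.4]. As $k\to\infty$ it tends to $\delta/(1-\delta)=25\%$, the value without relabeling.

Within each group, the most accurate classifier with a given rate is a threshold on $\eta$. Moving the two thresholds away from $1/2$ by $u_b$ and $u_w$ equalizes the rates when $u_b+u_w=\delta$. It adds error $(u_b^2+u_w^2)/(2(1-\delta))$, so $e_0-e^*=\delta^2/(4(1-\delta))$. By Theorem 5, the infimum of the costs is $\delta^2/(8(1-\delta))$. For $\delta=0.2$ this is 0.625%, one sixteenth of the cost of Massaging.

## 7 Related work

We consider work on discrimination-aware classification, on corrupted labels, and on nearest neighbor geometry.

In *discrimination-aware classification*, the closest work after [11] is that of Zhang, Wu and Wu [17]. They show, for a causal measure, that discrimination-free training data need not give discrimination-free predictions. Theorem 6 gives the exact size of this gap for $k$-NN and the measure of [11]. Optimal fair classifiers are characterized in [14,16], and finite-sample guarantees for post-processing are given in [8]. Zeng et al. [16] also reach the optimal classifier by resampling. Such methods can supply the target $F$ in Theorem 5. To our knowledge, the least number of label changes needed to correct $k$-NN had not been determined.

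In *learning with corrupted labels*, the response $\varphi_k$ to independent labels is classical [5], as is the plug-in inequality in the proof of Theorem 5. Cannings et al. [4] study $k$-NN under random label noise. Nakkiran and Bansal [15] show that 1-NN reproduces class frequencies on distinguishable subgroups of independent data. These results do not cover labels chosen after inspecting the sample. Li et al. [12] certify individual $k$-NN predictions against such changes, and Jo et al. [9] bound the corruption needed to steer a fairness-constrained risk minimizer.

Blanc and Valiant [3] prove a general equivalence between adversaries that see the sample and adversaries that do not. Their equivalence modifies the learner by subsampling its input. Theorem 1 shows that in high dimension $k$-NN has such an equivalence for label changes without any modification. Once the problem is reduced to profiles, our tangent-line arguments use the idea of concavification, familiar from Bayesian persuasion [10].

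In *nearest neighbor geometry*, the masses of Voronoi cells are known to concentrate as the dimension grows [1,6]. This is essentially the case $k=1$ of Theorem 1. The concentration of loads for large $K$ is studied in [13], and Lemma 1 is a simple version of it. Balanced loads do not control a majority vote for $k\ge3$, as the example in Sect. 4.4 suggests. The new ingredient is Lemma 2. The passage from a random order to independent draws follows the finite de Finetti argument of Diaconis and Freedman [7].

## 8 Discussion and conclusion

We have determined how far relabeling for nearest neighbor classifiers can be improved in two large-sample regimes: fixed $k$ in high dimension, and growing $k$ in any dimension. A discrimination-free dataset is neither sufficient nor necessary for a discrimination-free classifier. The advantage of unstable learners reported in [11] depends on where the labels are changed. Under the conditions of Theorems 3 and 4, the best changes have more effect on stable learners.

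The results have three limitations. First, the sample size tends to infinity before the dimension does, and we give no convergence rates. The bounds therefore say nothing about samples that are small relative to the dimension. Second, the optimal profiles use $\eta$ and $a$. Theorem 2 controls the effect of estimating $\eta$ when a given profile is applied, but we do not study how to learn the profile. Third, the exact optimum for fixed $k$ in a fixed low dimension remains open.

A further question is whether Theorem 1 extends to Preferential Sampling [11], which changes the neighborhoods themselves by deleting and duplicating objects.
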